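# A SHORT PROOF OF STACHÓ'S MINIMAX THEOREM

Claude

*Autonomous unpublished manuscript*

In 1994 L. L. Stachó [1, Theorem 4.2] extended the minimax theorems of Ky Fan [2] and H. König [3] as follows. Let $X$ be a non-empty compact space, $Y$ a non-empty set, and $f:X\times Y\to\mathbf R$ a function that is upper semicontinuous and Ky Fan-concave (or just König-concave) in $x$. Then $\inf_y\sup_x f=\sup_x\inf_y f$, provided that the convex combinations of points of $Y$ which majorize some $f(\cdot,y)$ are dense among all convex combinations in the finest locally convex topology.

Stachó's proof describes the neighbourhoods in an infinite dimensional simplex and deduces a continuity theorem for suprema of affine functions. It then lifts $f$ to the simplex, as in [4], and applies Ky Fan's theorem. The short proofs of Ky Fan's theorem by J. M. Borwein and D. Zhuang [5] and of König's theorem by G. Kassay [6] can serve for the last step, but the density hypothesis still has to be dealt with. Here $f$ need not be bounded below, and the approximating combinations need not be supported in one finite set. We know of no later proof that treats this hypothesis.

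We prove the theorem in two short steps. One explicit inequality replaces the study of the simplex and the continuity theorem. One least squares minimization replaces Ky Fan's theorem. No minimax, separation or fixed point theorem is used. The proof is complete with 3.1. In the last section we also weaken continuity to upper semicontinuity in the symmetric version [1, Corollary 4.4].

Both steps adapt older ideas. Splitting a point of a simplex into a multiple of a nearby point and a non-negative remainder is the classical way to prove upper semicontinuity of convex functions on polytopes; see [7] and [8, Theorem 10.2]. The minimization is a form of the nearest point argument of convexity theory. Sums of squared positive parts were used for minimax theorems by G. W. Brown and J. von Neumann [9] and H. Nikaidô [10], and recently by J. Calder [11]. Our contribution is the simplification obtained by applying these ideas in Stachó's setting, chiefly through inequality (1.3).

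## 1. From convex combinations to points

Throughout, $X$ and $Y$ are non-empty sets and $f:X\times Y\to\mathbf R$ is a function. We abbreviate $\inf_{y}\sup_{x}f(x,y)$ to $\inf\sup f$ and $\sup_x\inf_y f(x,y)$ to $\sup\inf f$. The value $-\infty$ is allowed. Inequalities between functions or vectors are pointwise.

**1.1. Definition.** Let $\overline Y$ be the space of finitely supported real functions on $Y$, and let $1_y$ be the characteristic function of $\{y\}$. Put

$$\operatorname{co}(Y):=\Big\{q\in\overline Y: q\ge0,\ \sum_y q(y)=1\Big\},\qquad \overline f(x,q):=\sum_y q(y)f(x,y)\quad(q\in\overline Y),$$

$$D_Y:=\big\{q\in\operatorname{co}(Y): f(\cdot,y^*)\le\overline f(\cdot,q)\text{ for some }y^*\in Y\big\}.$$

We give $\overline Y$ its finest locally convex topology. Every linear functional $\ell$ on $\overline Y$ is then continuous, since $|\ell|$ is a seminorm. The main proof uses nothing else about this topology.

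**1.2. Lemma.** *Suppose that $M(y):=\sup_x f(x,y)$ is finite for every $y\in Y$ and that $D_Y$ is dense in $\operatorname{co}(Y)$. If $p\in\operatorname{co}(Y)$ and $c\in\mathbf R$ satisfy $\overline f(\cdot,p)\le c$, then $\inf\sup f\le c$.*

**Proof.** For $q\in\operatorname{co}(Y)$ put

$$t(q):=\min_{y\in\operatorname{supp}p}\frac{q(y)}{p(y)},\qquad \overline M(q):=\sum_y q(y)M(y).$$

Then $q$ is the sum of the non-negative functions $t(q)p$ and $q-t(q)p$. Estimating $\overline f$ by means of $c$ on the first and by means of $M$ on the second, we get

$$\overline f(\cdot,q)\le t(q)\,c+\overline M(q)-t(q)\overline M(p). \tag{1.3}$$

Hence the right-hand side of (1.3) is at least $\inf\sup f$ whenever $q\in D_Y$. It is continuous in $q$, because $\overline M$ is linear and $t$ is a minimum of finitely many linear functionals. By density, it is at least $\inf\sup f$ also at $q=p$, where it equals $c$. ∎

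## 2. König-concavity and least squares

**2.1. Definition.** We call $f$ *König-concave* in $x$ if for all $x_0,x_1\in X$ there is $z\in X$ with

$$f(z,\cdot)\ge\tfrac12f(x_0,\cdot)+\tfrac12f(x_1,\cdot).$$

We call it *Ky Fan-concave* in $x$ if the same holds for every pair of weights $1-s,\ s$ with $s\in[0,1]$. Convexity in $y$, in either sense, is defined by exchanging the variables and reversing the inequality.

For a vector $v$ in a Euclidean space $\mathbf R^S$, let $v^+$ be its coordinatewise positive part. Note that $v\le w$ implies $|v^+|\le|w|$.

**2.2. Lemma.** *Let $X$ be compact, and let $f$ be upper semicontinuous and König-concave in $x$. For every real $c>\sup\inf f$ there is $p\in\operatorname{co}(Y)$ with $\overline f(\cdot,p)\le c$.*

**Proof.** The open sets $\{x:f(x,y)<c\}$, $y\in Y$, cover $X$. Choose a finite $S\subset Y$ indexing a subcover, and put

$$u(x):=\big(c-f(x,y)\big)_{y\in S}\in\mathbf R^S .$$

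The function $x\mapsto|u(x)^+|^2$ is positive and lower semicontinuous, so it attains its minimum at some $x_0$, and $a:=u(x_0)^+\ne0$.

Fix $x\in X$. Put $z_0:=x$, and let $z_{k+1}$ be a point given by König-concavity for the pair $x_0,z_k$. Then $u(z_{k+1})\le\frac12a+\frac12u(z_k)$, so $u(z_k)\le a+2^{-k}(u(x)-a)$. By the choice of $x_0$,

$$|a|^2\le|u(z_k)^+|^2\le|a|^2+2^{1-k}\langle a,u(x)-a\rangle+4^{-k}|u(x)-a|^2 .$$

Subtract $|a|^2$, multiply by $2^k$ and let $k\to\infty$. This gives $\langle a,u(x)\rangle\ge|a|^2>0$. Thus $\sum_{y\in S}a(y)f(x,y)<c\sum_{y\in S}a(y)$ for every $x\in X$, and we may take $p:=a/\sum_{y\in S}a(y)$, extended by zero outside $S$. ∎

## 3. The theorems of Stachó and König

**3.1. Theorem** (Stachó [1, 4.2 and 4.3(i)]). *Let $X$ be a compact topological space, and let $f$ be upper semicontinuous and König-concave in $x$. If $D_Y$ is dense in $\operatorname{co}(Y)$, then*

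$$\inf\sup f=\sup\inf f .$$

*In particular, this holds with Ky Fan-concavity in place of König-concavity.*

**Proof.** Each $f(\cdot,y)$ is bounded above, being upper semicontinuous on a compact space. By 2.2 and 1.2, $\inf\sup f\le c$ for every real $c>\sup\inf f$. Hence $\inf\sup f\le\sup\inf f$. The reverse inequality holds for any function. ∎

**3.2. Corollary** (König [3]). *Let $X$ be compact, and let $f$ be upper semicontinuous and König-concave in $x$ and König-convex in $y$. Then $\inf\sup f=\sup\inf f$.*

**Proof.** The set $D_Y$ contains every $1_y$ and is closed under taking midpoints. By induction on $k$, it contains every average of $2^k$ of the functions $1_y$, repetitions allowed. Every $p\in\operatorname{co}(Y)$ is a limit of such averages supported in the finite set $\operatorname{supp}p$. So $D_Y$ is dense and 3.1 applies. ∎

## 4. Complements

Define $\operatorname{co}(X)$ and its topology as in 1.1, and put

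$$D_X:=\Big\{r\in\operatorname{co}(X): f(x^*,\cdot)\ge\sum_x r(x)f(x,\cdot)\text{ for some }x^*\in X\Big\}.$$

The next lemma extends the compactness argument of [1, Lemma 2.4].

**4.1. Lemma.** *If $X$ is compact and $f$ is upper semicontinuous in $x$, then $D_X$ is closed in $\operatorname{co}(X)$.*

**Proof.** Let a net $(r_\alpha)$ in $D_X$ converge to $r\in\operatorname{co}(X)$, and let $x_\alpha$ witness that $r_\alpha\in D_X$. After passing to a subnet, $(x_\alpha)$ converges to some $x^*$. Since linear functionals are continuous, for each $y\in Y$ we have

$$f(x^*,y)\ge\limsup_\alpha f(x_\alpha,y)\ge\lim_\alpha\sum_x r_\alpha(x)f(x,y)=\sum_x r(x)f(x,y).$$

Thus $r\in D_X$. ∎

**4.2. Corollary.** *Let $X$ be compact and let $f$ be upper semicontinuous in $x$. If $D_X$ is dense in $\operatorname{co}(X)$ and $D_Y$ is dense in $\operatorname{co}(Y)$, then $\inf\sup f=\sup\inf f$.*

**Proof.** By 4.1, $D_X=\operatorname{co}(X)$. So $f$ is Ky Fan-concave in $x$, and 3.1 applies. ∎

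In [1, Corollary 4.4] this is proved for $f$ continuous in $x$.

**4.3. Remark.** The two lifting results of [1] follow as well. Regard $\overline f$ as a function on $X\times\operatorname{co}(Y)$.

(i) Under the hypotheses of 1.2 on $M$ and $D_Y$, the functions $f$ and $\overline f$ have the same $\inf\sup$ and the same $\sup\inf$ [1, Proposition 4.1]. Indeed, 1.2 with $c=\sup_x\overline f(x,p)\le\overline M(p)$ gives $\inf\sup f\le\inf\sup\overline f$, and the points $1_y$ give the reverse inequality. Moreover, $\inf_p\overline f(x,p)=\inf_yf(x,y)$ for each $x$.

(ii) Under the hypotheses of 3.2, $\overline f$ satisfies the hypotheses of Ky Fan's theorem and has the same two values as $f$ [1, Proposition 3.2]. Indeed, the midpoint argument of 3.2 shows that both $D_X$ and $D_Y$ are dense. So (i) applies, and by 4.1 $f$ is Ky Fan-concave in $x$. Summing with the weights $p(y)$ shows that $\overline f$ is Ky Fan-concave and upper semicontinuous in $x$. Finally, $\overline f$ is affine in $p$.
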